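# Distances between random means of Dirichlet processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two Dirichlet processes with the same total mass $\beta$ can be compared through the largest Hellinger distance between the laws of the probability of a set. We ask whether this number also bounds the distance between the laws of every random mean. We prove that it does, for all pairs of base measures, if and only if $\beta=1$. For nonatomic base measures whose likelihood ratio is bounded away from zero and infinity, we then show that the largest Bhattacharyya distance between vectors of $d$ random means is $\beta J+dL+O(1+\min\{\beta,d\})$. Here $J$ is the Jensen-Shannon divergence of the base measures, and $L$ is an explicit function of the extreme values of their likelihood ratio. The same expansion holds after any sample.

**Keywords:** Bayesian robustness · Dirichlet process · Hellinger distance · Random mean.

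**Mathematics Subject Classification:** Primary 62F15 · Secondary 62F35, 60G57.

## 1. Introduction

Dirichlet processes (Ferguson, 1973) with distinct nonatomic parameters have mutually singular laws (Korwar and Hollander, 1973). A sensitivity analysis based on the Hellinger distance must therefore look at summaries of the processes. Ruggeri (2010) chose the probabilities $P(A)$, maximised the distance between their laws over all sets $A$, and computed the maximum from the concentration function. He mentioned random functionals as a further case to be studied.

We ask how much is lost by looking only at sets. Can a random mean $\int f\,dP$ separate two Dirichlet processes better than every set probability does? Throughout, the two processes have the same total mass $\beta$.

After some preliminaries (Section 2), we show that nothing is lost when $\beta=1$, for either the Hellinger distance or the Kullback-Leibler divergence. For every other $\beta$, there are base measures for which some mean exceeds all sets in Hellinger distance (Section 3). We then consider $d$ means at once, for nonatomic base measures with a bounded log-likelihood ratio. We find their largest Bhattacharyya distance, with the exact coefficients of $\beta$ and $d$ and a remainder that is bounded as soon as one of $\beta$ and $d$ is bounded (Section 4). No sample changes this expansion (Section 5). Open points are collected in Section 6.

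The law of the mean of a single Dirichlet process was found by Cifarelli and Regazzini (1990). Lijoi and Prünster (2009) review the subject, and Dolera and Favaro (2026) describe recent work on transforms and on the recovery of the base measure. The closest quantitative comparison of two processes, apart from Ruggeri (2010), is that of Catalano and Lavenant (2025). Their Wasserstein distance controls bounded Lipschitz functions $f$ in the weak topology, and so does not bound Hellinger distances. We know of no published bound on the Hellinger distance between Dirichlet means that is uniform in $f$.

## 2. Definitions

Let $P_1$ and $P_2$ be Dirichlet processes on $(\mathcal X,\mathcal A)$ with parameters $\eta_i=\beta\alpha_i$, where $\beta>0$ and $\alpha_1,\alpha_2$ are probability measures. The index $0$ refers to the midpoint, so that $P_0$ has parameter $\eta_0=\beta\alpha_0=(\eta_1+\eta_2)/2$. We write $Pf=\int f\,dP$.

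**Definition 2.1** If $U$ and $V$ have densities $p$ and $q$ w.r.t. a measure $\mu$, their affinity is $\rho(U,V)=\int\sqrt{pq}\,d\mu$, and their Bhattacharyya distance is $D(U,V)=-\log\rho(U,V)$.

The Hellinger distance is $\{2(1-e^{-D})\}^{1/2}$, an increasing function of $D$. The quantity $D$ does not increase under a common Markov kernel, it is additive over independent components, and it is lower semicontinuous under convergence in distribution. The same is true of the Kullback-Leibler divergence $\mathrm{KL}$; see Liese and Vajda (1987).

**Definition 2.2** We set
$$D_{\rm set}=\sup_{A\in\mathcal A}D(P_1(A),P_2(A)),\qquad D_d=\sup_f D(P_1f,P_2f),$$
where $f$ ranges over the bounded measurable functions from $\mathcal X$ to $\Re^d$.

The distance $d_{\rm H}$ of Ruggeri (2010) is $\{2(1-e^{-D_{\rm set}})\}^{1/2}$, and clearly $D_{\rm set}\le D_1\le D_2\le\cdots$. By lower semicontinuity, $D_d$ does not change if we allow only simple functions, or if we allow all functions that are a.s. integrable under both processes.

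We use two results of Cifarelli and Regazzini (1990); see also Lijoi and Prünster (2009).

**Theorem 2.3** Let $P$ be a Dirichlet process with parameter $\eta$ of total mass $\beta$.

(i) If $f$ is bounded and $\inf f>0$, then $E(Pf)^{-\beta}=\exp(-\int\log f\,d\eta)$.

(ii) If $\beta=1$ and $f$ takes $k\ge2$ distinct values $t_j$, on sets of $\eta$-measure $m_j>0$, then $Pf$ has density
$$\frac1\pi\sin\big(\pi\,\eta\{f\le y\}\big)\prod_{j=1}^k|y-t_j|^{-m_j}.$$

Let $\chi(t)=-\frac12\log(1-t^{-2})$, which is convex and decreasing on $(1,\infty)$, and let $\chi(\infty)=0$. For $x,y>0$, put $m=(x+y)/2$ and $\delta=|x-y|/2$. The product formula for the gamma function gives
$$\log\frac{\sqrt{\Gamma(x)\Gamma(y)}}{\Gamma(m)}=\sum_{k\ge0}\chi\Big(\frac{m+k}{\delta}\Big)\ \ge\ \log\frac{m}{\sqrt{xy}}.\tag{1}$$
The distance $D$ between two Dirichlet distributions with equal total mass is the sum of the left side of (1) over the coordinates. In particular, the distance between Beta$(x,\beta-x)$ and Beta$(y,\beta-y)$ is
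$$b(x,y)=\sum_{k\ge0}\Big\{\chi\Big(\frac{m+k}{\delta}\Big)+\chi\Big(\frac{\beta-m+k}{\delta}\Big)\Big\}.\tag{2}$$
We also set $b(0,0)=b(\beta,\beta)=0$.

**Lemma 2.4** Suppose that $d\eta_2/d\eta_1$ is constant and positive on each cell of a finite partition. Then $D_{\rm set}$ is attained at a union of cells.

**Proof** Any pair $(\eta_1(A),\eta_2(A))$ is a convex combination, with weights $\lambda_j$, of the pairs given by the unions of cells. Let $(m,\delta)$ and $(m_j,\delta_j)$ be the corresponding midpoints and half differences, and suppose that $\delta>0$. Put $\delta'=\sum\lambda_j\delta_j\ge\delta$ and $w_j=\lambda_j\delta_j/\delta'$. For every affine function $\ell\ge0$ on $[0,\beta]$,
$$\frac{\ell(m)}{\delta}\ge\sum_{j:\,\delta_j>0}w_j\frac{\ell(m_j)}{\delta_j}.$$
Since $\chi$ is convex and decreasing, (2) shows that the value of $b$ at $A$ is at most the $w$-average of its values at the unions of cells. ■

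## 3. Distance Between Random Means

### 3.1 Unit total mass

When $\beta=1$, the affinity of a mean is an average of the affinities of its level sets.

**Theorem 3.1** Let $\beta=1$. Let $f$ be a nonconstant simple real function, each value of which has positive probability under $\alpha_1$ and $\alpha_2$. Put $A_y=\{f\le y\}$, and let $p_i$ be the density of $P_if$. Then
$$\rho(P_1f,P_2f)=\int\rho\big(P_1(A_y),P_2(A_y)\big)\,p_0(y)\,dy,\tag{3}$$
$$\mathrm{KL}(P_1f,P_2f)=\int\mathrm{KL}\big(P_1(A_y),P_2(A_y)\big)\,p_1(y)\,dy.\tag{4}$$
Consequently, for $\beta=1$ and arbitrary $\alpha_1,\alpha_2$,
$$D_1=D_{\rm set}\qquad\text{and}\qquad\sup_f\mathrm{KL}(P_1f,P_2f)=\sup_A\mathrm{KL}(P_1(A),P_2(A)),$$
where $f$ ranges over the bounded measurable real functions.

**Proof** For $\min f<y<\max f$, write $x_i=\alpha_i(A_y)$. By Theorem 2.3, $p_i(y)=\pi^{-1}\sin(\pi x_i)e^{U_i(y)}$, where $U_i$ is linear in $\alpha_i$. The reflection formula gives
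$$\rho(P_1(A_y),P_2(A_y))=\frac{\sqrt{\sin(\pi x_1)\sin(\pi x_2)}}{\sin(\pi x_0)}.\tag{5}$$
Since $U_0=(U_1+U_2)/2$, the right side equals $\sqrt{p_1p_2}/p_0$. This proves (3).

Now consider the density corresponding to $\alpha_1+\lambda(\alpha_2-\alpha_1)$. Its integral is one. We may differentiate this integral at $\lambda=0$, because all the exponents $m_j$ stay below one. We obtain
$$\int p_1\{\pi(x_2-x_1)\cot(\pi x_1)+U_2-U_1\}\,dy=0.$$
Hence
$$\int p_1\log\frac{p_1}{p_2}\,dy=\int p_1\Big\{\log\frac{\sin(\pi x_1)}{\sin(\pi x_2)}+\pi(x_2-x_1)\cot(\pi x_1)\Big\}dy.$$
Applied to a two-valued $f$, this identity shows that the expression in braces is the divergence between Beta$(x_1,1-x_1)$ and Beta$(x_2,1-x_2)$. This proves (4).

If $\alpha_1$ and $\alpha_2$ are equivalent, the last assertion follows from (3), (4) and the reduction to simple functions. Otherwise, some set $A$ is null for exactly one of them. Then $P_1(A)$ and $P_2(A)$ have singular laws, and all the suprema are infinite. ■

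Let $\varphi$ be the concentration function of $\alpha_2$ w.r.t. $\alpha_1$. For equivalent nonatomic measures, $\varphi(x)=\min\{\alpha_2(A):\alpha_1(A)=x\}$ (Cifarelli and Regazzini, 1987).

**Corollary 3.2** If $\beta=1$ and $\alpha_1,\alpha_2$ are equivalent and nonatomic, then
$$e^{-D_1}=\frac{2\sqrt\tau}{1+\tau},\qquad \tau=\inf_{0<x<1}\frac{\tan(\pi\varphi(x)/2)}{\tan(\pi x/2)}.$$

**Proof** The right side of (5) equals $2\sqrt r/(1+r)$, with $r=\tan(\pi x_2/2)/\tan(\pi x_1/2)$. Passing to the complement of the set replaces $r$ by $1/r$. It is therefore enough to minimise $r$ over all sets. ■

**Example 3.3** In Example 3.3 of Ruggeri (2010), $\beta=1$, and $d\alpha_2/d\alpha_1$ takes the values $\gamma\in(0,1)$ and $2-\gamma$ on two sets of $\alpha_1$-measure $1/2$. Lemma 2.4 gives $\tau=\tan(\pi\gamma/4)$. For $\gamma=1/2$, the resulting Hellinger distance is the tabulated value $0.42$. We now know that no random mean exceeds it.

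### 3.2 Other total masses

We show that Theorem 3.1 characterises the value $\beta=1$. The case $\beta<1$ rests on the following inequality, in which $(a)_k$ is the rising factorial and $\psi$ is the digamma function.

**Lemma 3.4** Let $0<\beta<1$ and $t=1-\beta$. Put
$$\kappa=\zeta(2)+\psi'(\beta),\qquad h_k=\Big(\sum_{j<k}\frac1j\Big)^2+\sum_{j<k}\frac1{j^2},\qquad G(z)=\sum_{k\ge1}\frac{(k-1)!}{(\beta)_k}z^k.$$
Then
$$T=\int_0^1G(z)^2\frac{dz}z+\psi''(\beta)+\sum_{k\ge1}\frac{t\,(h_k-\kappa)}{k(k-t)}\in(0,\infty].$$

**Proof** The $k$th coefficient of $G_0(z)=\{(1-z)^{-t}-1\}/t$ is $(1+t)_{k-1}/k!\ge1/k$. The $k$th coefficient of $G$, divided by that of $G_0$, is
$$\frac{k}{k-t}\prod_{j<k}\Big(1-\frac{t^2}{j^2}\Big)^{-1}\ge1+\frac tk+t^2.$$
Thus $G\ge(1+t^2)G_0+t\,\mathrm{Li}_2$, where $\mathrm{Li}_2(z)=\sum z^k/k^2$. If $t\ge1/2$, then $G_0^2$ is not integrable and $T=\infty$.

Let $t<1/2$. Since $G_0(z)\ge z\,\mathrm{Li}_2'(z)$, we have
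$$\int_0^1G^2\frac{dz}z\ge(1+2t^2)\int_0^1G_0^2\frac{dz}z+t\,\zeta(2)^2 .$$
For $0<s<1$,
$$\int_0^1\{(1-z)^{-s}-1\}\frac{dz}z=\sum_{k\ge1}\frac{s}{k(k-s)}=\sum_{n\ge1}\zeta(n+1)s^n .$$
Taking $s=t$ and $s=2t$ gives
$$\int_0^1G_0^2\frac{dz}z=\sum_{n\ge0}(2^{n+2}-2)\zeta(n+3)t^n .$$
Moreover,
$$\psi''(\beta)=-\sum_{n\ge0}(n+1)(n+2)\zeta(n+3)t^n,\qquad\kappa=2\zeta(2)+\sum_{n\ge1}(n+1)\zeta(n+2)t^n .$$
Finally, $\sum_k th_k/\{k(k-t)\}\ge t\sum_kh_k/k^2=(\frac{11}4+\frac34)\zeta(4)t$. The sum equal to $\frac{11}4\zeta(4)$ is evaluated in Borwein and Borwein (1995), and the other one is $\{\zeta(2)^2-\zeta(4)\}/2$, with $\zeta(2)^2=\frac52\zeta(4)$.

Collecting terms, we get $T\ge\sum c_nt^n$, where
$$c_0=0,\qquad c_1=\zeta(4)>1.08,\qquad c_2=2\zeta(5)+4\zeta(3)-4\zeta(2)\zeta(3)>-1.03 .$$
For $n\ge3$, the bounds $1\le\zeta(j)\le\zeta(2)$ and $\zeta(2)^2<3$ give
$$c_n\ge\{2^{n+2}-2-(n+1)(n+2)\}+2(2^n-2)-3\{1+n(n+1)/2\}>0.$$
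Therefore $T>0$. ■

**Theorem 3.5** For every $\beta\ne1$, there are equivalent nonatomic probability measures $\alpha_1,\alpha_2$ on an interval and a three-valued real function $f$ such that $D(P_1f,P_2f)>D_{\rm set}$.

**Proof** By Lemma 2.4, it is enough to work on $\mathcal X=\{1,2,3\}$ and then spread each mass uniformly over a unit interval. Up to complements, the only sets to consider are the three singletons. We write $B$ for the beta function and $p_i$ for the density of $P_if$.

*The case $\beta>1$.* Take
$$\eta_1=(\beta-2\varepsilon,\varepsilon,\varepsilon),\qquad\eta_2=(\varepsilon,\varepsilon,\beta-2\varepsilon),\qquad f=(0,\tfrac12,1).$$
The set $\{2\}$ has affinity one. As $\varepsilon\to0$, the common affinity of $\{1\}$ and $\{3\}$ is asymptotic to $\sqrt2\,\varepsilon B(\beta/2,\beta/2)$.

We can write $P_if=P_i\{2,3\}\,M_i$, with independent factors and $M_i\in[1/2,1]$. With $s_1=2\varepsilon$ and $s_2=\beta-\varepsilon$, this gives, for $0<y<1/2$,
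$$p_i(y)=\frac{y^{s_i-1}}{B(s_i,\beta-s_i)}E\big[M_i^{-s_i}(1-y/M_i)^{\beta-s_i-1}\big].$$
As $\varepsilon\to0$, the law of $M_1$ tends to the uniform law on $\{1/2,1\}$, and $M_2\to1$ in probability. Hence
$$\frac{p_1(y)}\varepsilon\to\frac{(1-y)^{\beta-1}+(1-2y)^{\beta-1}}y,\qquad\frac{p_2(y)}\varepsilon\to\frac{y^{\beta-1}}{1-y}.$$
For small $\varepsilon$, the function $\sqrt{p_1p_2}/\varepsilon$ is at most a constant times $\{y(1-2y)\}^{-1/2}$. Also, $p_2(y)=p_1(1-y)$. Dominated convergence and the inequality $(1-2y)^{\beta-1}<(1-y)^{\beta-1}$ now give
$$\lim_{\varepsilon\to0}\frac{\rho(P_1f,P_2f)}\varepsilon<2\sqrt2\int_0^{1/2}\{y(1-y)\}^{\beta/2-1}dy=\sqrt2\,B(\beta/2,\beta/2).$$
Any sufficiently small $\varepsilon$ therefore gives an example.

*The case $\beta<1$.* For small $\delta>0$, let $(s_1,s_2,s_0)=(3\delta,\delta,2\delta)$, and define $\theta\in(0,1)$ by $\chi(1/\theta)=b(s_1,s_2)$. By (2), $\theta>1/2$. For $0<\varepsilon<\delta/2$ and $c>4$, put
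$$(v_1,v_2,v_0)=((1+\theta)\varepsilon,(1-\theta)\varepsilon,\varepsilon),\qquad u_i=\beta-s_i,$$
$$\eta_i=(u_i,\ s_i-v_i,\ v_i),\qquad f=(0,1,c).$$
The sets $\{2\}$, $\{1\}$ and $\{3\}$ have distances
$$b(s_1-v_1,s_2-v_2)\le b(s_1,s_2)\le b(v_1,v_2).$$
The first inequality holds term by term in (2), since $\theta>1/2$. The second holds because $\chi(1/\theta)$ is the first term of $b(v_1,v_2)$. Thus $D_{\rm set}=b(v_1,v_2)$. We let $c\to\infty$, then $\varepsilon\to0$, and then $\delta\to0$.

*Step 1: $c\to\infty$.* We have $P_if=X_i+(c-X_i)P_i\{3\}$, where $X_i\sim{\rm Beta}(s_i-v_i,u_i)$ is independent of $P_i\{3\}$. With $B_i=B(v_i,\beta-v_i)$, it follows that
$$p_i(y)=B_i^{-1}c^{-v_i}(1-y/c)^{\beta-v_i-1}S_{i,c}(y),\qquad S_{i,c}(y)=E\big[(y-X_i)_+^{v_i-1}(1-X_i/c)^{1-\beta}\big],$$
where $x_+^{v-1}=0$ for $x\le0$. Since $e^{-D_{\rm set}}=B_0/\sqrt{B_1B_2}$ and $\int p_0=1$,
$$c^\varepsilon\sqrt{B_1B_2}\,\{\rho(P_1f,P_2f)-e^{-D_{\rm set}}\}=\int_0^c(1-y/c)^{\beta-\varepsilon-1}\big\{\sqrt{S_{1,c}S_{2,c}}-S_{0,c}\big\}dy .$$
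As $c\to\infty$, $S_{i,c}$ increases to the locally integrable function $S_i(y)=E(y-X_i)_+^{v_i-1}$. For $2\le y<c$, we have $S_{i,c}(y)=y^{v_i-1}\{1+O(1/y)\}$. The last expression in braces is then $O(y^{\varepsilon-2})$, uniformly in $c$ and $\varepsilon$. The interval $(c/2,c)$ contributes $O(c^{\varepsilon-1})$, and dominated convergence applies on $(0,c/2)$. The integral therefore tends to
$$K=\int_0^\infty\{\sqrt{S_1S_2}-S_0\}\,dy .$$
It remains to choose $\delta$ and $\varepsilon$ so that $K<0$.

*Step 2: $\varepsilon\to0$.* For $0<y<1$, Euler's integral and Euler's transformation of ${}_2F_1$ give
$$S_i(y)=C_i\,y^{s_i-1}(1-y)^{u_i+v_i-1}\,{}_2F_1(\beta-1,v_i;s_i;y),\qquad C_i=\frac{B_i}{B(s_i,u_i)} .$$
Here $\varepsilon C_0\to1/B(s_0,u_0)$ and, by (2),
$$\sqrt{C_1C_2}/C_0=\exp\{b(v_1,v_2)-b(s_1,s_2)\}=1+O(\varepsilon^2).$$
For $k\ge1$, the $k$th coefficient of the hypergeometric series is $O(v_ik^{\beta-2})$, which is summable. Hence, uniformly on $[0,1]$,
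$${}_2F_1(\beta-1,v_i;s_i;y)=1+v_i\sum_{k\ge1}\frac{(\beta-1)_k}{k\,(s_i)_k}y^k+o(\varepsilon).$$
The $k$th moment of Beta$(s_0,u_0)$ is $(2\delta)_k/(\beta)_k$. With $t=1-\beta$, the contribution of $(0,1)$ to $K$ thus tends to
$$K'=-\sum_{k\ge1}\frac{t\,r_k}{k(k-t)},\qquad r_k=\frac{1+\theta}2\frac{(2\delta)_k}{(3\delta)_k}+\frac{1-\theta}2\frac{(2\delta)_k}{(\delta)_k}-1 .$$

On $(1,2)$, we have $S_i(y)\le2E(y-X_i)^{-1}=O((y-1)^{u_i-1})$, uniformly for small $\varepsilon$. On $[2,\infty)$, the bound of Step 1 applies. For $y>1$, $S_i(y)$ tends to $y^{-1}F_{s_i}(1/y)$, where $F_s(z)=\sum_{k\ge0}(s)_kz^k/(\beta)_k$. The contribution of $(1,\infty)$ to $K$ therefore tends to
$$K''=\int_0^1\Big\{\frac{F_{3\delta}+F_\delta}2-F_{2\delta}\Big\}\frac{dz}z-\frac12\int_0^1\big(\sqrt{F_{3\delta}}-\sqrt{F_\delta}\big)^2\frac{dz}z .$$

*Step 3: $\delta\to0$.* We use the notation of Lemma 3.4. Since $\int_0^1(F_s-1)\,dz/z=\psi(\beta)-\psi(\beta-s)$, the first integral in $K''$ is $-\frac12\psi''(\beta)\delta^2+o(\delta^2)$. In the second, $(\sqrt{F_{3\delta}}-\sqrt{F_\delta})/\delta\to G$ pointwise.

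By (2), $b(3\delta,\delta)=\chi(2)+\frac12\kappa\delta^2+o(\delta^2)$, so that $\theta-\frac12=\frac34\kappa\delta^2+o(\delta^2)$. Put $\pi_k^\pm=\prod_{j=1}^{k-1}\{1\pm\delta/(2\delta+j)\}^{-1}$. Then
$$r_k=\tfrac12(\pi_k^++\pi_k^-)-1+(\theta-\tfrac12)(\tfrac13\pi_k^+-\pi_k^-).$$
Taylor's formula gives $r_k/\delta^2\to(h_k-\kappa)/2$, together with the uniform bound $r_k/\delta^2=O(k^\delta\log^2(k+1))$. Applying dominated convergence to $K'$ and Fatou's lemma to $K''$, we obtain
$$\limsup_{\delta\to0}\ (K'+K'')/\delta^2\le-T/2<0.$$
Choosing $\delta$ small, then $\varepsilon$ small, and then $c$ large completes the proof. ■

## 4. Distance Between Vectors of Random Means

We now measure how far the means can go beyond the sets. Let $a_i=d\eta_i/d\eta_0$, so that $a_1+a_2=2$ and $a_0=1$. Define
$$J=\frac12\int(a_1\log a_1+a_2\log a_2)\,d\alpha_0,\qquad L=\operatorname*{ess\,sup}_{\alpha_0}\ \log\frac1{\sqrt{a_1a_2}} .$$
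The number $J$ is the Jensen-Shannon divergence of $\alpha_1$ and $\alpha_2$. The number $L$ is finite exactly when the two measures are equivalent and $h=d\alpha_2/d\alpha_1$ is essentially bounded away from zero and infinity. In that case, $L=\operatorname{ess\,sup}\log\{(1+h)/(2\sqrt h)\}$.

**Theorem 4.1** Let $\alpha_1$ and $\alpha_2$ be nonatomic. If $L=\infty$, then $D_{\rm set}=\infty$. If $L<\infty$, then, for all $\beta>0$ and $d\ge1$,
$$\beta J+(d-1)L\ \le\ D_d\ \le\ \beta J+(d+2)L+C\min\{\beta,d\},$$
where $C$ depends only on $L$. The upper bound also holds for measures with atoms.

### 4.1 Lower bound

We prove the lower bound in a form that also covers posterior processes.

**Lemma 4.2** We always have $D_{\rm set}\ge L$. If $L<\infty$ and $\eta_0$ is nonatomic on $\{a_1\ne a_2\}$, then $D_d\ge\beta J+(d-1)L$.

**Proof** We may suppose that $L>0$. Take $0<L'<L$, and let $s\in(0,1)$ solve $s(2-s)=e^{-2L'}$. One of the sets $\{a_1<s\}$ and $\{a_2<s\}$ has positive $\eta_0$-measure; call it $A^*$. Every $A\subset A^*$ of positive measure satisfies $\sqrt{\eta_1(A)\eta_2(A)}\le e^{-L'}\eta_0(A)$. By (1), $D_{\rm set}\ge L'$, which proves the first assertion.

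Let $L<\infty$. We have $y(2-y)\le1$ on $(0,2)$, and $2-P_2a_1=P_2a_2$. The Cauchy-Schwarz inequality and Theorem 2.3 therefore give
$$\rho(P_1a_1,P_2a_1)\le\big\{E(P_1a_1)^{-\beta}\,E(P_2a_2)^{-\beta}\big\}^{1/2}=e^{-\beta J}.\tag{6}$$

Choose disjoint sets $A_1,\ldots,A_{d-1}\subset A^*$ of positive measure, and let $R$ be the complement of their union. Take $f=(1_{A_1},\ldots,1_{A_{d-1}},a_11_R)$. Then $P_if$ determines the Dirichlet vector $(P_i(A_1),\ldots,P_i(A_{d-1}),P_i(R))$ and the ratio $M_i=P_i(a_11_R)/P_i(R)$, and these two are independent. By (1),
$$D_d\ge(d-1)L'+D(M_1,M_2).$$
As $\eta_0(R^C)\to0$, $M_i\to P_ia_1$ in probability. Lower semicontinuity and (6) complete the proof. ■

### 4.2 Upper bound

The proof has three parts. A change of scale makes the expectations of the underlying gamma processes equal, and costs exactly $\beta J$. We then reveal at most $d+2$ jumps, at a cost of at most $L$ each. The remaining difference is absorbed by the randomness in the sizes of jumps that the two processes share.

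In the next two lemmas, $\mathcal X$ is finite, $\eta_0$ charges every point, and the values of $F:\mathcal X\to\Re^m$ span $\Re^m$. A point $(r,x)\in(0,\infty)\times\mathcal X$ is denoted by the vector $z=rF(x)$, which keeps its label $(r,x)$. Intensities of Poisson processes are densities w.r.t.
$$\lambda(dr,dx)=r^{-1}dr\,\eta_0(dx).$$
All of them are bounded and vanish for large $r$. We put $g(r)=(1-2r)_+^2$.

The jumps are selected by volume sampling (Deshpande et al., 2006). Poinas and Bardenet (2023) give a related decomposition of a determinant-weighted Poisson process. The vector $\xi$ below removes the normalising determinant, in the same way as the latent variable of James et al. (2009) removes the total mass of a random measure.

**Lemma 4.3** Let $\omega$ be a Poisson process with intensity $a(x)g(r)$, where $a>0$. Put $\Sigma=\sum_{z\in\omega}zz^\top$ and $\ell_z=z^\top\Sigma^{-1}z$. Given $\omega$, draw independently a subset $I=\{z_1,\ldots,z_m\}$ of $\omega$ with probability $\det(z_1,\ldots,z_m)^2/\det\Sigma$, and a vector $\xi\in\mathbb C^m$ with density $\pi^{-m}\det\Sigma\,\exp(-\xi^*\Sigma\xi)$.

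(i) With respect to a measure that does not depend on $a$, the pair $(\xi,I)$ has density
$$\prod_{(r,x)\in I}a(x)\ \exp\Big\{-\int\big(1-e^{-|z^\top\xi|^2}\big)\,ag\,d\lambda\Big\}.\tag{7}$$

(ii) Given $(\xi,I)$, the process $\omega\setminus I$ is Poisson with intensity $ag\,e^{-|z^\top\xi|^2}$.

(iii) If $a=1$, then
$$E\sum_{z\in\omega\setminus I}|z^\top\xi|^2=E\sum_{z\in\omega\setminus I}\ell_z\le\min\{m,\beta/2\}.$$

**Proof** Almost surely, $\Sigma$ is finite, and it is invertible because every $x$ carries infinitely many points. The probabilities of the subsets add up to one by the Cauchy-Binet formula.

The factors $\det\Sigma$ cancel in the joint conditional law of $(\xi,I)$. For $\Phi\ge0$, the multivariate Mecke equation (Last and Penrose, 2017, Chapter 4) then expresses $E\,\Phi(\xi,I,\omega\setminus I)$ as
$$\frac1{\pi^mm!}\iint\det(z_1,\ldots,z_m)^2e^{-\sum_j|z_j^\top\xi|^2}\,E\Big[\Phi(\xi,\{z_j\},\omega)\,e^{-\sum_{z\in\omega}|z^\top\xi|^2}\Big]\,d\xi\ d(ag\lambda)^{\otimes m}.$$
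The weight inside the expectation multiplies the intensity of $\omega$ by $e^{-|z^\top\xi|^2}$, and its mean is the exponential factor in (7). This proves (i) and (ii).

Given $\omega$, the mean of $|z^\top\xi|^2$ is $\ell_z$, and the probability that $z\notin I$ is $\det(\Sigma-zz^\top)/\det\Sigma=1-\ell_z$. Both expectations in (iii) therefore equal $E\sum_{z\in\omega}\ell_z(1-\ell_z)$. This is at most $m$, because $\sum_z\ell_z=m$. If a point $z$ is added to $\omega$, its value of $\ell$ is $u/(1+u)$, where $u=r^2F(x)^\top\Sigma^{-1}F(x)$. The Mecke equation gives
$$E\sum_{z\in\omega}\ell_z(1-\ell_z)=E\int\frac{u}{(1+u)^2}\,g\,d\lambda\le\beta\int_0^\infty\frac{du}{2(1+u)^2}=\frac\beta2 .\qquad■$$

The *marked sum* of a configuration of points is $\sum_zN_zz$, where the $N_z$ are independent gamma variables with shape $3$ and rate $1$.

**Lemma 4.4** Let $W$ be the marked sum of a fixed configuration for which $\sum|z|<\infty$ and $S=\sum zz^\top$ is invertible. Let $V_1,V_2$ be independent of $W$, and be the marked sums of Poisson processes with intensities $h_1,h_2$. Let $\mu_1,\mu_2$ be intensities such that $\int\mu_1(r,x)\,dr=\int\mu_2(r,x)\,dr$ for every $x$. Then
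$$D(W+V_1,W+V_2)\le\frac12\sum_{i=1}^2\int\Big\{\mu_i\log\frac{\mu_i}{h_i}-\mu_i+h_i+3\,\mu_i\,z^\top S^{-1}z\Big\}d\lambda .\tag{8}$$

**Proof** Direct integration gives $\rho(N_z,N_z+s)=(1+|s|/2)e^{-|s|/2}\ge e^{-s^2/8}$. Shifting each $N_z$ by $z^\top S^{-1}v$ shifts $W$ by $v$. Hence
$$\rho(W,W+v)\ge\exp(-v^\top S^{-1}v/8).\tag{9}$$

Suppose that the right side of (8) is finite. Let $V_1',V_2'$ be independent marked sums of Poisson processes with intensities $\mu_1,\mu_2$. The Kullback-Leibler divergence between Poisson processes with intensities $\mu_i$ and $h_i$ is $\int\{\mu_i\log(\mu_i/h_i)-\mu_i+h_i\}d\lambda$; see Leskelä (2024). Thus the law of $V_i'$ has a density $R_i$ w.r.t. that of $V_i$, and $E\log R_i(V_i')$ is at most this integral.

Let $w$ be the density of $W$. The density of $W+V_i$ at $y$ is at least $E[w(y-V_i')/R_i(V_i')]$. Put $\Delta=V_1'-V_2'$. By the Cauchy-Schwarz inequality and (9),
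$$\rho(W+V_1,W+V_2)\ge E\exp\Big\{-\tfrac12\log R_1(V_1')-\tfrac12\log R_2(V_2')-\tfrac18\Delta^\top S^{-1}\Delta\Big\}.$$
The condition on $\mu_1,\mu_2$ gives $E\Delta=0$. As $EN_z^2=12$, we get $E\,\Delta^\top S^{-1}\Delta=12\sum_i\int\mu_i\,z^\top S^{-1}z\,d\lambda$. Jensen's inequality now gives (8). ■

**Proof of Theorem 4.1** In view of Lemma 4.2, only the upper bound remains. Put $\varepsilon=e^{-2L}/4$, so that $2\varepsilon\le a_i\le2$. Below, $c$ and $C$ denote positive constants that depend only on $\varepsilon$.

We may take $f$ simple, and replace $\mathcal X$ by the nonnull cells of the partition generated by $f$. This replaces each $a_i$ by its averages over the cells, and increases neither $J$ nor $L$.

*Step 1: equal expectations.* Let $F=(1,a_1,f)$, regarded as a map into the span of its values, which has dimension $m\le d+2$. Let $Y_i=\sum_xG_xF(x)$, where the $G_x$ are independent gamma variables with shapes $\eta_i\{x\}$ and rate $1$. Then $P_if$ is distributed as a fixed function of $Y_i$.

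Define $\tilde Y_i$ in the same way, but with rates $a_i(x)$. This multiplies the joint density of the $G_x$ by
$$\exp\Big\{\int\log a_i\,d\eta_i-\sum_x(a_i(x)-1)G_x\Big\}.$$
The factor is a function of $\sum_xG_xF(x)$, so it is also the density of the law of $\tilde Y_i$ w.r.t. that of $Y_i$. The product of the factors for $i=1,2$ is $e^{2\beta J}$. Therefore
$$D(P_1f,P_2f)\le D(Y_1,Y_2)=\beta J+D(\tilde Y_1,\tilde Y_2).\tag{10}$$

*Step 2: revealing $m$ jumps.* We have $E(1-s/N_z)_+^2=e^{-s}$ for $s>0$. Comparing Lévy measures, we see that $\tilde Y_i$ is distributed as the marked sum of a Poisson process with intensity $g_i=a_i(1-a_ir)_+^2$. Since $g_i\ge a_ig$, we can split this process into a process $\omega$ with intensity $a_ig$ and an independent remainder.

Draw $(\xi,I)$ from $\omega$ as in Lemma 4.3, and put $q(x)=|F(x)^\top\xi|^2$. Keep each point of $\omega\setminus I$ with probability $\varepsilon/a_i(x)$, and call the result $\omega'$. Given $(\xi,I)$, the process $\omega'$ is Poisson with intensity $\varepsilon ge^{-qr^2}$, whatever the value of $i$. Let $U=(\xi,I,\omega')$, and let $E_0$ denote expectation when the same construction is made with $a_0=1$.

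The exponent in (7) is linear in $a$, and $\sqrt{a_1a_2}\ge e^{-L}$. The geometric mean of the densities of $U$ for $i=1,2$ is thus at least $e^{-mL}$ times its density for $i=0$.

Given $U$, we have $\tilde Y_i=W+V_i$. Here $W$ is the marked sum of $I\cup\omega'$, and $V_i$ is the marked sum of an independent Poisson process with intensity
$$h_i=(g_i-a_ig)+(a_i-\varepsilon)\,g\,e^{-qr^2}.$$
Let $D_U$ be the distance between these two conditional laws. Passing to the joint laws of $(U,\tilde Y_i)$ and using Jensen's inequality, we get
$$D(\tilde Y_1,\tilde Y_2)\le mL+E_0D_U.\tag{11}$$

*Step 3: the conditional distance.* Let $S=\sum_{z\in I\cup\omega'}zz^\top$, $\sigma(x)=F(x)^\top S^{-1}F(x)$ and $p=q+\sigma$. We claim that
$$D_U\le C\int\Psi\,d\eta_0,\qquad\Psi(x)=\int_0^\infty\frac{pr^2}{1+pr^2}\,g(r)\,e^{-qr^2}\frac{dr}r .\tag{12}$$
By Lemma 4.4, it suffices to choose $\mu_1,\mu_2$ at each $x$ so that the integral w.r.t. $dr/r$ in (8) is at most $C\Psi(x)$.

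If $p\le1$, take $\mu_i=g_i-\varepsilon g$. Then $\int\mu_i\,dr=1/3-\varepsilon/6$ for both $i$. Since $h_i\le\mu_i\le e^{qr^2}h_i$, the integrand in (8) is at most $3pr^2\mu_i$. As $\mu_i\le2$, and $\mu_i$ vanishes for $r>1/(2\varepsilon)$, the integral is at most $Cp$. On the other hand, $\Psi\ge cp$.

If $p>1$, let $s=p^{-1/2}/4$. On $(0,s)$ we have $\varepsilon/8\le h_i\le2$. Choose $s_i\in[\varepsilon s/16,s]$ such that $\int_0^{s_i}h_i\,dr=\varepsilon s/8$, and take $\mu_i=h_i1_{\{r<s_i\}}$. For each $i$, the integral in (8) is then at most
$$3\sigma s^2+\int_0^\infty(g_i-a_ig)\frac{dr}r+2\int_{\varepsilon s/16}^\infty g\,e^{-qr^2}\frac{dr}r .$$
The first term is less than $1$. The second equals $a_i\log(2/a_i)\le1$, by Frullani's formula. The third is at most $C\Psi$, because $pr^2\ge(\varepsilon/64)^2$ on its range. Finally, integration over $(s/2,s)$ shows that $\Psi\ge c$. This proves (12).

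*Step 4: averaging.* We have
$$\frac{pr^2}{1+pr^2}\le|z^\top\xi|^2+\frac{z^\top S^{-1}z}{1+z^\top S^{-1}z},$$
and the last fraction equals $z^\top(S+zz^\top)^{-1}z$. Conditionally on $(\xi,I)$, apply the Mecke equation to $\omega\setminus I$ and to $\omega'$. This gives
$$E_0\int\Psi\,d\eta_0\le E_0\sum_{z\in\omega\setminus I}|z^\top\xi|^2+\frac1\varepsilon E_0\sum_{z\in\omega'}z^\top S^{-1}z .$$
Since $S\le\Sigma$,
$$\sum_{z\in\omega'}z^\top S^{-1}z=m-\sum_{z\in I}z^\top S^{-1}z\le m-\sum_{z\in I}\ell_z=\sum_{z\in\omega\setminus I}\ell_z .$$
By Lemma 4.3(iii) and (12), $E_0D_U\le C\min\{\beta,d\}$. Together with (10) and (11), this proves the theorem. ■

The failure found in Theorem 3.5 is therefore the rule when $\beta$ is large.

**Corollary 4.5** Fix $\alpha_1,\alpha_2$ with $L<\infty$, and suppose that their likelihood ratio is not a.e. equal to a function with at most two values. Then $\liminf_{\beta\to\infty}(D_1-D_{\rm set})/\beta>0$.

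**Proof** Let $J_A$ be the Jensen-Shannon divergence of the restrictions of $\alpha_1,\alpha_2$ to the partition $\{A,A^C\}$. The preceding proof, with $f=1_A$, gives $D(P_1(A),P_2(A))\le\beta J_A+3L+C$. By (6), $D_1\ge\beta J$.

The function $\frac12\{a\log a+(2-a)\log(2-a)\}$ has second derivative at least one. Hence $J-J_A$ is at least half the squared $L^2(\alpha_0)$-distance from $a_1$ to the two-valued functions. This distance is positive, because the support of the law of $a_1$ contains three points. ■

Theorem 3.8 of Ruggeri (2010) states that the largest distance over partitions into $k$ sets is nondecreasing in $k$. For nonatomic measures with $L<\infty$, we obtain its rate of growth. On the scale of $D$, it is at least $(k-1)L$, by the proof of Lemma 4.2, and at most $D_{k-1}$. It is therefore $kL+O(1)$ for fixed $\beta$, and arbitrary means improve on partitions of the same dimension by a bounded amount only.

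## 5. Distance Between Posterior Means

Suppose that singletons are measurable. After a sample $Z_1,\ldots,Z_n$, the posterior processes $P_i^*$ have parameters $\eta_i+\sum_j\delta_{Z_j}$ (Ferguson, 1973). A star marks the quantities computed from them.

**Theorem 5.1** Let $\alpha_1,\alpha_2$ be nonatomic, with $L<\infty$. For every $n$ and every sample,
$$L\le D_{\rm set}^*\le D_{\rm set},\qquad\beta J+(d-1)L\le D_d^*\le D_d .$$
In particular, $D_d-D_d^*\le3L+C\min\{\beta,d\}$.

**Proof** In distribution, $P_i^*=w_0P_i+\sum_jw_j\delta_{Z_j}$, where $(w_0,\ldots,w_n)$ is Dirichlet$(\beta,1,\ldots,1)$ and is independent of $P_i$. So $P_i^*f$ is obtained from $P_if$ through a kernel that does not depend on $i$. This gives the upper bounds.

The posterior densities $a_i^*$ equal $1$ at the observations and $a_i$ elsewhere. Hence $L^*=L$ and $(\beta+n)J^*=\beta J$; the second equality is an instance of Theorem 7.1 of Ruggeri (2010). Moreover, $\eta_0^*$ is nonatomic on $\{a_1^*\ne a_2^*\}$. Lemma 4.2 gives the lower bounds, and Theorem 4.1 gives the last assertion. ■

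Theorem 7.3 of Ruggeri (2010) asserts that the posterior distance $d_{\rm H}$ tends to zero a.s. Its proof treats one set at a time. Theorem 5.1 shows that the assertion fails for the supremum over sets whenever the base measures are nonatomic and $0<L<\infty$.

There is no conflict with the Wasserstein merging at rate $1/n$ proved by Catalano and Lavenant (2025). A set that avoids the data has posterior probability of order $1/n$ under both priors, but the Hellinger distance is invariant under changes of scale.

## 6. Discussion

For $\beta=1$, the concentration function gives the exact worst case over all real random means, and the resulting bound remains valid after any sample. For every other $\beta$, a Hellinger analysis restricted to sets can understate the sensitivity to the base measure. Under the assumptions of Theorem 4.1, each unit of total mass contributes $J$ to the Bhattacharyya distance and each additional mean contributes $L$, up to the stated remainder.

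We have not determined whether the term $C\min\{\beta,d\}$ can be removed. When $\beta$ and $d$ grow proportionally, Theorem 4.1 therefore gives only the order of $D_d$. Theorems 3.5 and 4.1 are proved for the Hellinger distance only. Their Kullback-Leibler versions, and processes with different total masses, are not treated here.
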